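# Algebraic Model Counting Beyond Commutativity: A Dichotomy for Matrix Labels over Commutative Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic model counting (AMC) is tractable on sd-DNNF circuits when the labels come from a commutative semiring. We study labels that need not commute and are multiplied in a prescribed order, unrelated to the structure of the circuit. For every fixed finite set of matrix labels over a commutative ring, we prove a dichotomy. AMC takes polynomial time if the set satisfies an explicit nilpotency condition. Otherwise it is Mod$_p$P-hard for some prime $p$, and #P-hard over integral domains of characteristic zero. Over any commutative semiring, we also evaluate block triangular labels of fixed dimension, with $k+1$ commutative diagonal blocks, in $O(n^k|C|)$ operations on a circuit $C$ with $n$ variables. Under the Strong Exponential Time Hypothesis, this bound is optimal in the worst case up to subpolynomial factors.

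## 1 Introduction

A propositional theory that has been compiled into a suitable circuit can answer many different queries. Kimmig, Van den Broeck and De Raedt (2012) gave a common explanation: on an sd-DNNF circuit, one bottom-up pass computes the algebraic model count for every commutative semiring. Their proof rearranges products and so depends on commutativity. This leaves out the transition matrices of hidden Markov models and weighted automata, which are the natural labels when a model is read as a sequence. We ask how much commutativity is needed for tractability on all sd-DNNF circuits.

Our first contribution is to weaken the hypothesis in two ways. Over any commutative semiring, block triangular matrix labels of fixed dimension with $k+1$ commutative diagonal blocks need $O(n^k|C|)$ operations. The original bound is the case $k=0$, and the exponent is optimal in the worst case under the Strong Exponential Time Hypothesis (SETH). In rings, we handle every fixed finite label set that is *nearly commutative*. This means that, for some $\ell$, the errors caused by exchanging two labels at distance $\ell$ generate a nilpotent ideal.

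Our second and main contribution is the converse for matrices. Every fixed finite set of matrices over a commutative ring that is not nearly commutative makes AMC Mod$_p$P-hard for some prime $p$, and #P-hard over integral domains of characteristic zero (Theorem 5). The set need not contain the identity or be closed under any operation.

Our third contribution applies this to hidden Markov models with binary outputs and rational parameters. For each such model whose hidden chain is stationary, irreducible and aperiodic, computing the probability of an sd-DNNF is #P-hard unless the outputs are independent.

Section 2 defines the task and relates it to earlier work. Section 3 contains the algorithms, the lower bounds and the application. Section 4 lists the questions that remain.

## 2 Ordered Algebraic Model Counting

Semirings and rings have elements $0$ and $1$, and their multiplication is commutative only where we say so. We write the operations as $+$ and juxtaposition, and reserve $\otimes$ for the Kronecker product. The matrix $E_{st}$ has a $1$ in position $(s,t)$ and zeros elsewhere, with indices starting at $0$.

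**Definition 1 (Ordered AMC).** Let $T$ be a propositional theory over variables $v_1,\dots,v_n$, with set of models $\mathcal M(T)\subseteq\{0,1\}^n$. A *labeling* $\alpha$ assigns semiring elements $\alpha_i(1)$ to $v_i$ and $\alpha_i(0)$ to $\neg v_i$. The task is to compute
$$\mathbf A(T)=\sum_{x\in\mathcal M(T)}\alpha(x),\qquad\text{where } \alpha(x)=\alpha_1(x_1)\alpha_2(x_2)\cdots\alpha_n(x_n).$$

Table 1 gives examples, together with the complexity established below.

| Task | Labels | Cost on an sd-DNNF of size $S$ |
|---|---|---|
| Commutative AMC | scalars | $O(S)$ operations |
| Number of pairs $i<j$ with $x_i>x_j$, summed over models | $I+E_{01}$ and $I+E_{12}$ | $O(nS)$ operations |
| Probability or most likely state under a left-to-right hidden Markov model with $k+1$ states | triangular, over $(+,\cdot)$ or $(\max,\cdot)$ | $O(n^kS)$ operations |
| Sum of products of $3\times3$ permutation matrices | the three transpositions | polynomial time |
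| The same | the transpositions and the identity | #P-hard |

*Table 1: Instances of ordered AMC.*

Later work on AMC has addressed smoothing (Shih et al., 2019), nested and composed queries (Kiesel et al., 2022; Wang et al., 2024) and gradients (Maene and De Raedt, 2025), all for commutative semirings. Sequential weights are known to be tractable when the circuit follows the sequence. In particular, Zhang et al. (2025) multiply a hidden Markov model with any smooth decomposable circuit whose scopes are intervals. Multiplying circuits of unrelated structure is #P-hard in general (Vergari et al., 2021), but there both factors are part of the input. We allow every sd-DNNF and classify each fixed label set.

The closest result we know concerns a different problem. Chien et al. (2011) and Bläser (2015) show that the determinant over a fixed finite-dimensional algebra is easy when the algebra is commutative modulo its radical, and hard otherwise, under suitable assumptions on the field. Our Theorem 2 shares with the algorithm of Chien et al. the idea of enumerating the off-diagonal steps in a product of triangular matrices. Our classification has to be finer than a classification of algebras, since the last two rows of Table 1 generate the same algebra.

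The difference between those rows is periodicity. Periodic decompositions of irreducible families of complex matrices are known from the theory of matrix product states (Perez-Garcia et al., 2007; De las Cuevas et al., 2017). Lemma 1 derives a decomposition of this kind in every characteristic, and uses it to build gadgets with only two labels per position.

## 3 Ordered AMC using Knowledge Compilation

We use the circuit classes of Darwiche and Marquis (2002).

**Definition 2 (sd-DNNF).** An *NNF* is a circuit of $\wedge$- and $\vee$-nodes whose leaves are literals or constants. It is an *sd-DNNF* if it is

- *decomposable*: the children of an $\wedge$-node mention disjoint sets of variables;
- *deterministic*: the children of an $\vee$-node are mutually exclusive;
- *smooth*: the children of an $\vee$-node mention the same variables.

We assume that the circuit $C$ mentions all $n$ variables, and write $|C|$ for its number of nodes and edges. An ordered binary decision diagram (OBDD) that tests every variable on every path is an sd-DNNF. Its reading order may differ from $v_1,\dots,v_n$.

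Both of our algorithms call the following result as a subroutine. It applies whenever the labels commute pairwise, because they then generate a commutative semiring.

**Theorem 1 (Commutative Evaluation; Kimmig et al., 2012, Theorem 2).** *For labels in a commutative semiring, evaluating an sd-DNNF $C$ for $T$, with sums at $\vee$-nodes and products at $\wedge$-nodes, yields $\mathbf A(T)$. This takes $O(|C|)$ operations.*

Table 2 summarizes what happens without commutativity.

| Labels | Result |
|---|---|
| $k$-triangular, of fixed dimension, over a commutative semiring | overhead $O(n^k)$ (Th. 2), with optimal exponent under SETH (Th. 3) |
| Fixed finite nearly commutative set of matrices over a commutative ring | polynomial time (Th. 4 and 5) |
| Any other fixed finite set of matrices over a commutative ring | Mod$_p$P-hard or #P-hard (Th. 5) |

*Table 2: Conditions on labels and the complexity of ordered AMC on sd-DNNF.*

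### 3.1 Evaluation with Triangular Labels

In a product of upper triangular $2\times2$ matrices, each term of the top right entry leaves the diagonal at exactly one position. Once that position is fixed, the term is a product of scalars, one per variable. We extend this observation to blocks.

**Definition 3 ($k$-Triangular Labeling).** A labeling by $d\times d$ matrices is *$k$-triangular* if all labels are block upper triangular for a common partition into blocks $0,\dots,k$, and for each $s$ their $s$-th diagonal blocks commute pairwise.

**Theorem 2 (Triangular Evaluation).** *Fix $d$ and $k$, and let $K$ be a commutative semiring. Given an sd-DNNF $C$ for $T$ and a $k$-triangular labeling in $K^{d\times d}$, one can compute $\mathbf A(T)$ with $O(n^k|C|)$ additions and multiplications in $K$.*

*Proof.* Write $A[s,t]$ for block $(s,t)$ of $A$. Block multiplication expresses $\alpha(x)[s,t]$ as a sum over chains $s=s_0<\dots<s_j=t$ and positions $1\le i_1<\dots<i_j\le n$, where $j\le k$. With $i_0=0$ and $i_{j+1}=n+1$, the summand is $D_0(x)U_1D_1(x)\cdots U_jD_j(x)$, where
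$$U_h=\alpha_{i_h}(x_{i_h})[s_{h-1},s_h],\qquad D_h(x)=\prod_{i_h<i<i_{h+1}}\alpha_i(x_i)[s_h,s_h].$$
Fix the chain, the positions and the bits $b_h=x_{i_h}$. There are $O(n^k)$ choices, and each determines the $U_h$.

Define a labeling $\beta$ by Kronecker products with $j+1$ factors. For $i_h<i<i_{h+1}$, let $\beta_i(b)$ have $\alpha_i(b)[s_h,s_h]$ in factor $h$ and identity matrices in the other factors. Put $\beta_{i_h}(b_h)=I$ and $\beta_{i_h}(1-b_h)=0$. These labels have bounded dimension and commute pairwise. By Theorem 1, $O(|C|)$ operations in $K$ give
$$\sum_{x\in\mathcal M(T):\ x_{i_h}=b_h\text{ for all }h}D_0(x)\otimes\cdots\otimes D_j(x).$$

Since $K$ is commutative, each entry of $D_0U_1D_1\cdots U_jD_j$ is a linear combination of the entries of $D_0\otimes\cdots\otimes D_j$, with coefficients depending only on the $U_h$. Apply this linear map to the displayed sum and add the results over all choices. ∎

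The factor $n^k$ is needed in the worst case. In the *$(k+1)$-orthogonal vectors* problem, we are given lists $L_0,\dots,L_k$ of $N$ vectors in $\{0,1\}^D$. We must decide whether one vector can be picked from each list so that their coordinatewise product is zero. Under SETH, for every $k\ge1$ and $\varepsilon>0$ there is a constant $c$ such that this cannot be decided in time $O(N^{k+1-\varepsilon})$ for $D\le c\log N$ (Williams, 2005; Vassilevska Williams, 2018).

**Theorem 3 (Optimal Exponent).** *Assume SETH. Fix $k\ge1$, $\varepsilon>0$ and a commutative semiring in which no sum $1+\dots+1$ is zero. For sd-DNNF circuits with upper triangular $0/1$ labels of dimension $k+1$, no algorithm decides in time $O((n^k|C|)^{1-\varepsilon})$ whether $\mathbf A(T)_{0k}\ne0$.*

*Proof.* For $j=1,\dots,k$, create an $N\times D$ array of variables. Order the variables by array, and row by row within an array. In array $j$, label negative literals by $E_{jj}$. Label positive literals by $E_{j-1,j-1}$, except in the last column, where the label is $E_{j-1,j-1}+E_{j-1,j}$.

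Say that array $j$ *selects* $i\in\{1,\dots,N\}$ if its first $i$ rows are true and its other rows are false. Entry $(j-1,j)$ of the product of its labels is $1$ if it selects some $i$, and $0$ otherwise. Entry $(0,k)$ of the whole product is the product of these $k$ entries.

Let $B_{j,c}^b$ state that column $c$ of array $j$ reads $1^i0^{N-i}$ for some $i\ge1$ such that the $i$-th vector of $L_j$ has $b$ in coordinate $c$. By sharing the conjunctions for prefixes and suffixes, we obtain an sd-DNNF of size $O(N)$ for it. For $b_0\in\{0,1\}$, put
$$H_c^{b_0}=\bigvee_{b_1,\dots,b_k:\ b_0b_1\cdots b_k=0}\ \bigwedge_{j=1}^kB_{j,c}^{b_j}.$$
Add $\lceil\log_2N\rceil$ variables with identity labels, and let $\theta_1,\dots,\theta_N$ be distinct full conjunctions of literals over them. Writing $y_i$ for the $i$-th vector of $L_0$, set
$$C=\bigvee_{i=1}^N\Big(\theta_i\wedge\bigwedge_{c=1}^DH_c^{y_i[c]}\Big).$$
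Treat empty disjunctions as false and propagate these constants. If the root becomes false, the answer is no. Otherwise $C$ is an sd-DNNF, and both $n$ and $|C|$ are $O(N\log N)$.

The models that contribute to entry $(0,k)$ correspond bijectively to the orthogonal tuples, and each contributes $1$. An algorithm as in the statement would therefore solve orthogonal vectors in time $O((N\log N)^{(k+1)(1-\varepsilon)})$, contradicting SETH. ∎

### 3.2 Evaluation with Nearly Commutative Labels

Triangular form is not the only source of tractability. If $a,u,b$ are transpositions of three points, then $aub$ is again a transposition, so it equals its inverse $bua$. Labels at distance two can thus be exchanged, although adjacent labels cannot. The next definition allows any distance and a nilpotent error.

**Definition 4 (Nearly Commutative Labels).** Let $\Gamma$ be a finite subset of a ring, and let $\langle\Gamma\rangle$ be the subring it generates. For $\ell\ge1$, let $J_\ell$ be the two-sided ideal of $\langle\Gamma\rangle$ generated by the elements
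$$aub-bua,$$
where $a,b\in\Gamma$ and $u$ is a product of exactly $\ell-1$ elements of $\Gamma$. The set $\Gamma$ is *nearly commutative* if $J_\ell^{\,k+1}=0$ for some $\ell\ge1$ and $k\ge0$.

Commuting labels are the case $\ell=1$, $k=0$.

We regard $\Gamma$ as an alphabet and write $\bar w$ for the product of the letters of a word $w$. The *$\ell$-type* of $w$ records how often each letter occurs in each residue class of positions modulo $\ell$. Words of equal type are connected by exchanges at distance $\ell$, so their products are congruent modulo $J_\ell$.

**Theorem 4 (Nearly Commutative Evaluation).** *Fix a finite nearly commutative subset $\Gamma$ of any ring. Given an sd-DNNF for $T$ and a labeling with values in $\Gamma$, one can write $\mathbf A(T)$ in polynomial time as an integer combination of polynomially many products of $n$ elements of $\Gamma$.*

*Proof.* Let $J_\ell^{\,k+1}=0$, and fix an order on $\Gamma$. Let $\sigma(w)$ be the product of the word obtained from $w$ by sorting the letters within each residue class of positions. For the empty word, $\sigma$ is $1$. For a letter $a$, put
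$$\delta(aw)=a\,\sigma(w)-\sigma(aw).$$
Both terms are congruent to $a\bar w$, so $\delta(aw)\in J_\ell$. Moreover, $\delta(aw)$ depends only on $a$ and the type of $w$.

For $w=a_1\cdots a_n$, the elements $a_1\cdots a_i\,\sigma(a_{i+1}\cdots a_n)$ run from $\sigma(w)$ at $i=0$ to $\bar w$ at $i=n$. Summing consecutive differences gives
$$\bar w=\sigma(w)+\sum_{i=1}^na_1\cdots a_{i-1}\,\delta(a_i\cdots a_n).$$
Apply this identity recursively to the prefixes $a_1\cdots a_{i-1}$. Terms with more than $k$ factors $\delta$ vanish, which leaves
$$\bar w=\sum_{j=0}^k\ \sum_{\substack{w=z_0z_1\cdots z_j\\ z_1,\dots,z_j\text{ nonempty}}}\sigma(z_0)\,\delta(z_1)\cdots\delta(z_j).\tag{1}$$

Now let $w$ be the word of labels of a model, and fix one of the $O(n^k)$ choices of cut positions in (1). The summand depends only on the *profile* of the model. This consists of the type of $z_0$ and, for each $h\ge1$, the first letter of $z_h$ and the type of the rest of $z_h$.

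To count models by profile, give each position a *role*: either it is the first position of some $z_h$ with $h\ge1$, or its role is its residue modulo $\ell$. Introduce a commuting indeterminate for each triple of segment index, role and letter, and relabel each literal by the indeterminate of its triple. The monomial of a model then determines its profile. By Theorem 1, evaluating the circuit gives the number of models with each monomial.

This takes polynomial time, because the number of indeterminates is constant and every node computes a polynomial of degree at most $n$ with coefficients at most $2^n$. Each summand of (1) expands into at most $2^k$ signed products of $n$ labels. Multiplying by the counts and summing over all cuts gives the required expression. ∎

### 3.3 Hardness for All Other Matrix Labels

The matrix units satisfy $E_{0x}E_{y0}=E_{00}$ if $x=y$, and $E_{0x}E_{y0}=0$ otherwise. Used as labels, they enforce equality between two adjacent variables, which a circuit may read far apart. We show that a similar test can be recovered from every set of matrices over a commutative ring that is not nearly commutative.

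Let $F$ be an algebraically closed field and $\pi:\langle\Gamma\rangle\to F^{r\times r}$ a ring homomorphism. Write $[w]=\pi(\bar w)$, and let $V_t$ be the $F$-span of the matrices $[w]$ with $|w|=t$.

**Definition 5 (Irreducible, Cyclic).** The map $\pi$ is *irreducible* if $0$ and $F^r$ are the only subspaces invariant under $\pi(\Gamma)$. It is *cyclic* if $F^r$ has a basis $(e_j)_{j\in\mathbb Z/r}$ with $[a]e_j\in Fe_{j+1}$ for all $a\in\Gamma$ and all $j$.

For $r=1$, every $\pi$ is cyclic. Burnside's theorem states that the matrices $[w]$ span $F^{r\times r}$ when $\pi$ is irreducible.

**Definition 6 (Equality Gadget).** A labeling $\beta$ of $t\ge1$ variables with values in $\Gamma$ *realizes* every $F$-linear combination of the matrices $\pi(\beta(z))$ for $z\in\{0,1\}^t$. An *equality gadget* consists of matrices $P_0,P_1$ realized by one labeling, matrices $Q_0,Q_1$ realized by one labeling, and a matrix $G=G^2\ne0$, such that
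$$P_xQ_y=\begin{cases}G&\text{if }x=y,\\0&\text{otherwise.}\end{cases}$$

A matrix realized on $t$ variables lies in $V_t$. We cannot assume the converse, since a Boolean variable offers only two labels. We will use two facts. Concatenating labelings realizes products. Also, for nonempty words $u,w$ of equal length, a single labeling realizes all combinations $c[u]+c'[w]$.

**Lemma 1 (Cyclic or Gadget).** *If $\pi$ is irreducible and not cyclic, it has an equality gadget.*

*Proof.* **1. A realizable matrix of rank one.** We have $r\ge2$, so by irreducibility some label has a nonzero image. Let $X$ be a nonzero realizable matrix of least rank $s$, realized on $q\ge1$ variables. Factor $X=YZ$ with $Y\in F^{r\times s}$ and $Z\in F^{s\times r}$ of rank $s$. Put $M_w=Z[w]Y$. By Burnside's theorem, the $M_w$ span $F^{s\times s}$.

For $|u|=|w|$, the matrix
$$X(c[u]+c'[w])X=Y(cM_u+c'M_w)Z$$
is realizable. By minimality of $s$, the matrix $cM_u+c'M_w$ is zero or invertible. If $M_w\ne0$, choose an eigenvalue $c$ of $M_uM_w^{-1}$. Then $M_u-cM_w$ is singular, hence zero. Each space $D_t=ZV_tY$ is therefore either zero or a line spanned by an invertible matrix.

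Since $X\in V_q$, we have $D_tD_{t'}\subseteq D_{t+t'+q}$. The nonempty set
$$\mathcal N=\{t+q: t\ge0,\ D_t\ne0\}$$
is thus closed under addition, and $\psi(t+q)=D_t$ defines a homomorphism from $(\mathcal N,+)$ to $\mathrm{PGL}_s(F)$. Let $g=\gcd\mathcal N$. The values of $\psi$ commute, so $\psi(a-b)=\psi(a)\psi(b)^{-1}$ extends $\psi$ to the cyclic group $\mathcal N-\mathcal N=g\mathbb Z$.

It follows that all $M_w$ are scalar multiples of powers of one invertible matrix. They commute and span $F^{s\times s}$, so $s=1$. From now on, write $X=\rho\lambda$ with column $\rho=Y$ and row $\lambda=Z$.

**2. A periodic decomposition.** For $j\in\mathbb Z/g$, define
$$U_j=\operatorname{span}\{[w]\rho:|w|\equiv j\},\qquad\Lambda_j=\operatorname{span}\{\lambda[u]:|u|+q+j\equiv0\}.$$
If $\lambda[uw]\rho\ne0$, then $|u|+|w|+q\in\mathcal N$. Hence $\Lambda_iU_j=0$ for $i\ne j$. By Burnside's theorem, the $U_j$ together span all columns and the $\Lambda_j$ all rows. So no nonzero vector of $U_j$ is annihilated by $\Lambda_j$, and $F^r$ is the direct sum of the $U_j$.

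Each $U_j$ is nonzero: since $\mathcal N$ is infinite, there are arbitrarily long words with $[w]\rho\ne0$, and their suffixes have the same property. Every label maps $U_j$ into $U_{j+1}$. If all $U_j$ were lines, $\pi$ would be cyclic. Thus some $U_j$ has dimension at least two, and its pairing with $\Lambda_j$ has rank at least two. This gives words with $|u_0|\equiv|u_1|$ and $|w_0|\equiv|w_1|$ modulo $g$ for which
$$H=\big(\lambda[u_x][w_y]\rho\big)_{x,y\in\{0,1\}}$$
is invertible.

**3. Equal lengths.** Let $h=t+q\in\mathcal N$, and take $w$ of length $t$ with $c=\lambda[w]\rho\ne0$. Then $X[w]\rho=c\rho$ and $\lambda[w]X=c\lambda$. Hence $\rho\in V_h\rho$ and $\lambda\in\lambda V_h$.

The set $\mathcal N$ contains all sufficiently large multiples of $g$. So there are $a,b\ge1$ such that both rows $\lambda[u_x]$ lie in $\lambda V_a$ and both columns $[w_y]\rho$ lie in $V_b\rho$. The pairing between these two spaces has rank at least two. We may therefore choose the four words anew, with $|u_0|=|u_1|=a$ and $|w_0|=|w_1|=b$, so that $H$ is still invertible.

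**4. The gadget.** With $w$ and $c$ as in step 3, put
$$G=c^{-1}X[w],\qquad P_x=X[u_x],\qquad Q_y=\sum_{z\in\{0,1\}}(H^{-1})_{zy}\,[w_z]\,G.$$
Then $G=\rho\lambda'$, where $\lambda'=c^{-1}\lambda[w]$ satisfies $\lambda'\rho=1$. So $G$ is a nonzero idempotent, and $P_xQ_y=\rho\,(HH^{-1})_{xy}\,\lambda'$ as required. By the two facts above, one labeling realizes both $P_x$ and one realizes both $Q_y$. ∎

The next reduction uses the familiar device of giving each literal occurrence its own variables, as in hardness proofs for OBDDs with different orders (cf. Fortune et al., 1978). The additional work is to remove the coefficients of the gadget, which are not available as labels. Hardness always refers to polynomial-time Turing reductions.

**Lemma 2 (Hardness from a Gadget).** *Let $F$ be the algebraic closure of $\mathbb Q$ or of $\mathbb F_p$, and suppose that $\pi$ has an equality gadget. Computing $\pi(\mathbf A(T))$ from an OBDD and a labeling in $\Gamma$ is #P-hard in the first case and Mod$_p$P-hard in the second. If $\Gamma=\{A_0,A_1\}$, this holds for the uniform labeling $\alpha_i(b)=A_b$.*

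*Proof.* Let $\varphi$ be a CNF with at most three literals per clause, in which every variable occurs between one and three times. Its number of models $\#\varphi$ is #P-hard to compute, and Mod$_p$P-hard to compute modulo $p$. Indeed, a 3-CNF is brought into this form, with the same number of models, by replacing each repeated variable with copies linked in a cycle of implications.

Write $P_b=\sum_zp_b(z)\pi(\beta(z))$ and $Q_b=\sum_{z'}q_b(z')\pi(\gamma(z'))$. Number the literal occurrences of $\varphi$ by $e=1,\dots,m$. Create blocks of variables $z_1,z_1',\dots,z_m,z_m'$, in this order. Let $\alpha$ label each $z_e$ by $\beta$ and each $z'_e$ by $\gamma$.

For a variable $\nu$ of $\varphi$ with set of occurrences $O_\nu$, and a clause $\kappa$ with set of occurrences $O_\kappa$, define
$$f_\nu=\sum_{b\in\{0,1\}}\prod_{e\in O_\nu}p_b(z_e),\qquad f_\kappa=\sum_{\substack{y\in\{0,1\}^{O_\kappa}\\ y\text{ satisfies }\kappa}}\ \prod_{e\in O_\kappa}q_{y_e}(z'_e).$$
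Here $y_e$ is read as the value of the variable at occurrence $e$. Let $f$ be the product of all these factors. Summing over all assignments $\mathbf z$ to the blocks and expanding gives
$$\sum_{\mathbf z}f(\mathbf z)\,\pi(\alpha(\mathbf z))=\sum_{x,y}P_{x_1}Q_{y_1}\cdots P_{x_m}Q_{y_m}=\#\varphi\cdot G.\tag{2}$$
In the middle sum, $x\in\{0,1\}^m$ is constant on each $O_\nu$, and $y\in\{0,1\}^m$ satisfies every clause. Only the terms with $x=y$ survive.

The factors of $f$ depend on disjoint groups of at most three blocks. Their values lie in a finite set $W\subseteq F$ that does not depend on $\varphi$. For $\eta:W\to\mathbb N$, let $T_\eta$ state that, for each $\omega\in W$, exactly $\eta(\omega)$ factors have value $\omega$. Only polynomially many $\eta$ sum to the number of factors. Each $T_\eta$ has an OBDD constructible in polynomial time, which reads one group at a time and stores the bits of the current group and the counts so far. With $0^0=1$, equation (2) becomes
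$$\#\varphi\cdot G=\sum_\eta\Big(\prod_{\omega\in W}\omega^{\eta(\omega)}\Big)\,\pi(\mathbf A(T_\eta)).$$
All arithmetic takes place in a fixed number field or finite field. Since $G\ne0$, we recover $\#\varphi$ or its residue modulo $p$.

If $\Gamma=\{A_0,A_1\}$, the uniform labeling of $t$ variables realizes all of $V_t$. We may then take $\beta$ and $\gamma$ to be uniform. ∎

We can now classify all finite sets $\Gamma$ of matrices over a commutative ring $K$. We may assume that $K$ is finitely generated, as only the entries of $\Gamma$ matter. Elements of $K$ are written as integer polynomials in fixed generators, with exponents in unary. Any such representation of the answer is accepted, and reductions run in time polynomial in the input and the answers they receive. Let $\mathrm{AMC}(\Gamma)$ be the problem of computing $\mathbf A(T)$ from an sd-DNNF for $T$ and a labeling with values in $\Gamma$.

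**Theorem 5 (Dichotomy).** *Let $K$ be a finitely generated commutative ring, and fix a finite set $\Gamma\subseteq K^{d\times d}$.*

1. *If $\Gamma$ is nearly commutative, $\mathrm{AMC}(\Gamma)$ is solvable in polynomial time.*
2. *Otherwise $\mathrm{AMC}(\Gamma)$ is Mod$_p$P-hard for some prime $p$, and it is #P-hard if $K$ is an integral domain of characteristic zero. This holds already for OBDDs and, if $|\Gamma|=2$, for the uniform labeling.*
3. *The set $\Gamma$ is nearly commutative if and only if $J_{d!}$ is nilpotent. If $K$ is an integral domain, this is equivalent to $(J_{d!})^d=0$.*

*Proof.* For part 1, multiply out the expression of Theorem 4. The entries are polynomials in a fixed number of generators, with degree $O(n)$ and coefficients of polynomial bit length.

For the other parts, we use standard facts on finitely generated commutative rings (Eisenbud, 1995). The nilradical of $K$ is a nilpotent ideal and equals the intersection of the maximal ideals. Every quotient by a maximal ideal is a finite field.

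Put $J=J_{d!}$. If all entries of all elements of $J^d$ lie in the nilradical, then $J$ is nilpotent and $\Gamma$ is nearly commutative. For an integral domain, this case is exactly $J^d=0$. Suppose instead that some element of $J^d$ has an entry $c$ that is not nilpotent. It remains to show that the hardness claims hold and that $\Gamma$ is not nearly commutative.

*Hardness.* There is a homomorphism $\chi:K\to F$ with $\chi(c)\ne0$, where $F$ is the algebraic closure of some $\mathbb F_p$. If $K$ is a domain of characteristic zero, we may also take $F=\overline{\mathbb Q}$. For this, apply the Nullstellensatz to the finitely generated $\mathbb Q$-algebra generated by $K$ and $1/c$ in the fraction field of $K$.

Choose a basis in which $\chi(\Gamma)$ is block upper triangular with irreducible diagonal blocks. There are at most $d$ blocks, and each defines a homomorphism $\pi:\langle\Gamma\rangle\to F^{r\times r}$ with $r\le d$.

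A cyclic block maps $J$ to zero. To see this, write $[a]e_j=a_je_{j+1}$ and $[b]e_j=b_je_{j+1}$, and let $|u|=d!-1$. Since $r$ divides $d!$, we have $[u]e_{j+1}=\xi e_j$ for a scalar $\xi$. Both $[aub]$ and $[bua]$ then send $e_j$ to $a_jb_j\xi\,e_{j+1}$.

If all blocks were cyclic, $\chi(J)$ would be strictly block triangular. This would give $\chi(J^d)=0$, contrary to $\chi(c)\ne0$. So some block $\pi$ is irreducible and not cyclic. As $\pi(\mathbf A(T))$ is computable from $\mathbf A(T)$ in polynomial time, Lemmas 1 and 2 give the hardness claims.

*Failure of near commutativity.* Suppose that some $J_\ell$ were nilpotent. By Burnside's theorem, the span of $\pi(J_\ell)$ would be a nilpotent ideal of $F^{r\times r}$, hence zero. Words of equal $\ell$-type would then have equal images. If $\ell$ divides $|u|$ and $|w|$, the words $uw$ and $wu$ have equal type. So for every $t$, the elements of $V_{\ell t}$ would commute.

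Take the gadget of $\pi$, and let $t$ be the total length of its two labelings. The matrices $S_{xy}=Q_xG^{\ell-1}P_y$ lie in $V_{\ell t}$. However,
$$P_0S_{01}S_{10}Q_0=G\ne0=P_0S_{10}S_{01}Q_0,$$
a contradiction. ∎

### 3.4 Discussion

First, unless NP = RP, the hypothesis in part 1 of Theorem 5 is the weakest possible for fixed finite sets of matrices over commutative rings. A polynomial-time algorithm for a Mod$_p$P-hard problem would give NP = RP by the isolation theorem of Valiant and Vazirani (1986). The dichotomy also holds for d-DNNF, since smoothing takes polynomial time (Darwiche and Marquis, 2002).

Second, tractability depends on the label set itself. If $1\in\Gamma$, taking $u=1$ shows that every $J_\ell$ equals $J_1$, the ideal generated by the commutators $ab-ba$. The three transposition matrices have $J_2=0$. But the commutator of two distinct ones is a nonzero real skew-symmetric matrix, which is not nilpotent. Adding the identity as a label therefore makes the problem #P-hard, as stated in Table 1.

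Third, Theorem 5 covers matrices over every commutative semiring that embeds in a ring. These include the semirings used for counting, probabilities, gradients and sensitivity analysis. For matrices over the Boolean or max-product semiring, Theorems 2 and 3 apply, but we prove no dichotomy.

### 3.5 Ordered AMC and Hidden Markov Models

A hidden Markov model with binary outputs gives a string $x$ the probability $\mu A_{x_1}\cdots A_{x_n}\mathbf 1$. Here $\mu$ is the initial distribution, and $(A_b)_{st}$ is the probability of emitting $b$ and moving from state $s$ to state $t$. The probability of a theory is thus $\mu\,\mathbf A(T)\,\mathbf 1$ for the uniform labeling. This scalar could be easier to compute than the whole matrix, so it needs a separate argument.

**Theorem 6 (Stationary Hidden Markov Models).** *Fix a hidden Markov model with binary outputs and rational parameters, whose hidden chain is irreducible, aperiodic and started in its stationary distribution. If the outputs are independent, the probability of an sd-DNNF is computable in polynomial time. Otherwise computing it is #P-hard, even for OBDDs.*

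*Proof.* The first claim follows from Theorem 1. For the second, let $M=A_0+A_1$, so that $\mu M=\mu$ and $M\mathbf 1=\mathbf 1$. By the Perron–Frobenius theorem, $1$ is an algebraically simple eigenvalue of $M$ and its only eigenvalue of modulus one.

Over $\overline{\mathbb Q}$, put $A_0,A_1$ in block upper triangular form with irreducible diagonal blocks. The eigenvalue $1$ of $M$ belongs to exactly one block $\pi$, of dimension $r$. Solving the eigenvector equations block by block shows that, in the new basis, $\mu$ vanishes before this block and $\mathbf 1$ vanishes after it. If $\mu'$ and $\rho'$ are their components in the block, then every string $x$ has probability $\mu'[x]\rho'$. In particular, $\mu'\rho'=1$.

If $r=1$, the outputs are independent. So let $r\ge2$, and let $\zeta$ be a primitive $r$-th root of unity. If $\pi$ were cyclic, conjugation by the map $e_j\mapsto\zeta^je_j$ would turn $\pi(M)$ into $\zeta\pi(M)$. Then $\zeta$ would be an eigenvalue of $M$, which is impossible. By Lemmas 1 and 2, computing $\pi(\mathbf A(T))$ is therefore #P-hard for OBDDs with the uniform labeling.

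By Burnside's theorem, there are fixed strings $u_1,\dots,u_r$ and $w_1,\dots,w_r$ such that the rows $\mu'[u_i]$ and the columns $[w_j]\rho'$ form bases. The $r^2$ numbers $\mu'[u_i]\,\pi(\mathbf A(T))\,[w_j]\rho'$ determine $\pi(\mathbf A(T))$. Each is the probability of the theory whose models are the strings $u_ixw_j$ with $x\in\mathcal M(T)$. An OBDD for that theory is obtained from one for $T$ in polynomial time. ∎

## 4 Conclusions and Future Work

Commutativity is more than AMC on sd-DNNF requires. For fixed finite sets of matrices over a commutative ring, near commutativity is the exact condition for polynomial time, assuming NP ≠ RP. For $k$-triangular labels of fixed dimension over any commutative semiring, an overhead of $O(n^k)$ suffices, and its exponent is optimal in the worst case under SETH.

Two questions remain open. One is to classify matrix labels over idempotent semirings, where the cancellations used in Theorem 4 and Lemma 2 are unavailable. The other is to find the best exponent for each individual nearly commutative set.
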